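# Hashing the Data of Register Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A register automaton becomes a finite automaton when its data values are hashed into a finite set, but collisions may change its verdict. We determine how often this happens for deterministic (or determinate) register automata with equality tests. For every such automaton, the worst-case probability that a random hash into $k$ values changes the verdict on a word of length at most $m$ is $0$, $\Theta(1/k)$ or $\Theta(\min(1,m/k))$. The first two cases occur exactly when, in every word, only a bounded number of values have to be kept apart. Constant memory then suffices for randomized monitoring, not counting the random bits. In the third case, every randomized monitor that reads one data value at a time needs $\Omega(\log m)$ bits, even with a constant number of passes, and hashing attains this bound. Deciding whether an automaton falls into the third case is PSPACE-complete.

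## 1 Introduction

Protocols and software components handle names, passwords and identifiers from very large domains. Register automata describe how such values steer control flow. Most tools for learning, testing and monitoring, however, work with finite alphabets, so the data domain is often replaced by a small one. Howar, Steffen, Jonsson and Cassel [11], for instance, evaluate their learning algorithm against a finite automaton that models a fragment of the XMPP protocol over six data values.

To run such a finite model on a real trace, one must map the values of the trace into the small domain. The obvious way is to hash them. In the notation of [11], this replaces a word $w$ by a word $w'\sqsupseteq w$, which has all equalities of $w$ and some accidental ones. The essential words of [6, 11] single out the *equalities* on which a verdict rests. We ask the opposite question: how many *disequalities* does a verdict rest on, and which register automata therefore survive hashing?

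In this paper, we answer this question for the regular data languages of [11], those accepted by determinate register automata with equality tests. Each of them is of one of two kinds.

- It is *robust*: every word has a set of boundedly many values such that no collision matters as long as these values stay distinct. A hash range of constant size then serves for words of all lengths.
- It is *fragile*: on some words of length at most $m$, each of $\Omega(m)$ different collisions changes the verdict. The hash error is then $\Theta(\min(1,m/k))$. No other randomized method that reads one value at a time, in a constant number of passes, saves more than a constant factor of memory over hashing.

The two kinds are separated by a pattern in the automaton, and detecting this pattern is PSPACE-complete.

The main difficulty is to exclude everything in between. After a collision, the automaton may store values that the original run discards, and compare them with input that arrives arbitrarily late. Every possible collision thus starts its own run, and these runs together can observe unboundedly many equalities that the original run never sees. We control them by an induction on the number of values that rest untouched in the registers.

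**Related Work.** The closest result concerns finite alphabets. Aaronson, Grier and Schaeffer [1] show that the sensitivity and the certificate complexity of a regular language are constant or linear. They pump the regular language of sensitive positions. This argument does not carry over, since a collision changes all occurrences of a value at once, and since registers may discard a value that recurs later. Tesson and Thérien [15] classify regular languages by communication complexity. Randomized lower bounds are known for particular problems on data, such as set equality [10] and many simultaneous equality tests [13]. We know of no earlier classification of register automata by hash error or by randomized memory. The positive data languages of [8] are closed under all maps on data, so hashing has one-sided error on them, but this error need not be small.

Our proof uses supports [9], memorable values [2, 6], and Green's relations in orbit-finite monoids [3]. The induction over smooth factorizations is a simple form of Simon's factorization forests [14], which were extended to orbit-finite monoids in [4]. That theory presupposes an orbit-finite monoid, which a register automaton need not have, so we must first show that one exists. The memory bound uses the rectangle argument of communication complexity [12]. The PSPACE arguments follow those for emptiness in [7].

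**Organization.** Section 2 introduces the model and the elementary bounds. Section 3 proves the classification. Section 4 applies it to the XMPP example, and Section 5 concludes.

## 2 Register automata and hashed data words

Let $D$ be an infinite set of data values. A *data word* is a sequence of actions from a finite set, each with a fixed number of parameters from $D$. We write $\mathit{val}(w)$ for the set of values in $w$. A map $h:D\to D$ is applied to a word value by value. The *merge* $w[a\mapsto b]$ replaces every occurrence of $a$ by $b$. Permutations of $D$ are always assumed to move finitely many values, and "fixing a set" means fixing it pointwise.

A register automaton [11] has $n$ locations, each accepting or rejecting, and $r$ initially empty registers. A transition reads an action, checks a conjunction of equalities and disequalities between parameters and registers, and fills the registers from parameters and registers. A *DRA* is a register automaton in which some transition is always enabled and all runs on a word give the same verdict. Taking the first enabled transition makes a DRA deterministic without changing its language, and we always do so. A *configuration* is a reachable pair of a location and a register valuation.

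We read an action with $p$ parameters as $p+1$ *letters*: first its name, then one parameter at a time. This takes $p$ additional registers, enlarges the DRA polynomially, and changes word lengths by a constant factor. Ill-formed sequences are rejected regardless of their data. Hence we assume that every letter carries at most one data value.

Fix a DRA $\mathcal A$ with $r\ge1$ and language $\mathcal L$. We write $w\sim w'$ if both words are in $\mathcal L$ or neither is. Note that $\pi w\sim w$ for every permutation $\pi$.

**Definition 1 (Hash error).** Let $h$ send each value independently and uniformly into a fixed $k$-element subset of $D$. Put $\mathit{err}_k(w)=\Pr[h(w)\not\sim w]$, and let $e(m,k)$ be the maximum of $\mathit{err}_k(w)$ over all words of length at most $m$. □

**Definition 2 (Robustness).** A set $C\subseteq D$ is a *certificate* for $w$ if $h(w)\sim w$ for every $h:D\to D$ that is injective on $C$. The language $\mathcal L$ is *robust* if there is a constant $c$ such that every word has a certificate of size at most $c$. □

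**Definition 3 (Monitors).** A deterministic monitor has $S$ states and scans its input a fixed number of times. Its next state is an arbitrary function of its state, the current letter and the number of steps taken. Its last state determines the verdict, and its *memory* is $\log_2S$. A *randomized monitor for length $m$* is a probability distribution over such monitors that is correct with probability at least $2/3$ on each word of length at most $m$. □

Random bits, and in particular the hash function, are thus not counted as memory.

Some bounds are immediate. A run on a word of length $m$ meets at most $rm$ pairs of distinct values of which one is stored and the other is being read. Suppose that $h$ separates all these pairs. By induction, at each step $h$ is injective on the stored values together with the current one. The run on $h(w)$ therefore takes the same transitions, and so $e(m,k)\le rm/k$. Similarly, $h$ fails to be injective on a certificate of size $c$ with probability at most $c^2/2k$. Both bounds need only universal hashing [5].

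For a lower bound, suppose that $w'=w[a\mapsto b]\not\sim w$. The event $h(a)=h(b)$ is independent of $h(w')$ and implies $h(w)=h(w')$. Hence

$$\Pr[\,h(a)=h(b)\text{ and }h(w)\not\sim w\,]=\frac{1-\mathit{err}_k(w')}{k}.\tag{1}$$

So one of $w,w'$ has error at least $1/(k+1)$. Say that $\mathcal L$ *depends on data* if two words with the same actions have different verdicts. Both words can be turned into the same one-valued word by merges, so a pair $w,w'$ as above then exists. This gives:

**Proposition 1.** Always $e(m,k)\le\min(1,rm/k)$. If $\mathcal L$ is robust, then $e(m,k)=O(1/k)$ uniformly in $m$. If $\mathcal L$ depends on data, there is an $m_0$ such that $e(m,k)\ge1/(k+1)$ for all $k$ and all $m\ge m_0$. Otherwise $e(m,k)=0$. □

## 3 Robust and fragile data languages

We first describe the pattern that makes a language fragile (Section 3.1). For automata without this pattern, we then show

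1. that a loop erases the effect of a merge when it is repeated (Section 3.2),
2. that a word interacts with its context through boundedly many values (Section 3.3), and
3. that certificates are bounded (Section 3.4).

Section 3.5 derives the lower bounds from the pattern and states the main theorems.

### 3.1 Fragile loops

Let $K\subseteq D$ be finite. A *copy* of a word $x$ is a word $\pi x$, where $\pi$ is a permutation fixing $K$. Adapting the concatenation of [11], we write $x_1;\dots;x_t$ for a concatenation of copies of $x_1,\dots,x_t$ that share no value outside $K$. We write $x^i$ for $x;\dots;x$ with $i$ factors.

A *$K$-type* is an orbit of configurations under the permutations fixing $K$. There are at most $T(|K|)$ of them, where $T(\kappa)=n(\kappa+r+1)^r$. For a $K$-type $s$, take a configuration in $s$ and a copy of $x$ that shares no value outside $K$ with it. Let $s\circ x$ be the type reached. Any two such choices differ by a permutation fixing $K$, so this is well defined. Moreover, $(s\circ x)\circ y=s\circ(x;y)$.

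**Definition 4 (Fragile loop).** A *fragile loop* consists of a finite set $K$, two $K$-types $s,s'$, words $x,v$, and values $a\notin K$ and $b$, such that

$$s\circ x=s,\qquad s'\circ x=s',\qquad s\circ x[a\mapsto b]=s',$$

and exactly one of $s\circ v$ and $s'\circ v$ is accepting. □

In a fragile loop, $a\in\mathit{val}(x)$, $b\ne a$ and $b\in K\cup\mathit{val}(x)$, since otherwise $x[a\mapsto b]$ would be a copy of $x$. Let $u$ lead to a configuration in $s$, and put $w_N=u;x^N;v$. Let $a_i,b_i$ be the images of $a,b$ in the $i$th copy of $x$. Then

$$w_N[a_i\mapsto b_i]\not\sim w_N\qquad\text{for } i=1,\dots,N.\tag{2}$$

Each $a_i$ occurs only in the $i$th copy. Either the same holds for each $b_i$, or all $b_i$ equal $b\in K$.

*Throughout Sections 3.2 to 3.4 we assume that $\mathcal A$ has no fragile loop.*

### 3.2 Residuals and repeated loops

Let $Q$ be the set of residuals $\{v\mid uv\in\mathcal L\}$. Words act on $Q$ from the right, written $q\cdot x$, and permutations act from the left.

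A set *supports* an object if every permutation fixing the set fixes the object. An object with a finite support has a least one [9], denoted $\mathit{supp}$. For a residual, this is the set of memorable values. The residual of $u$ is supported by the values stored after $u$. Thus $|\mathit{supp}(q)|\le r$, and $Q$ has at most $T(|K|)$ orbits under the permutations fixing $K$. Also,

$$\mathit{supp}(q\cdot x)\subseteq\mathit{supp}(q)\cup\mathit{val}(x).\tag{3}$$

Let $p\in Q$ satisfy $\mathit{supp}(p)\subseteq K$ and $p\cdot x=p$, and let $x'=x[a\mapsto b]$ with $a\notin K$. We show that further copies of $x$ lead from $p\cdot x'$ back to $p$. We may assume $a\in\mathit{val}(x)$ and $b\in K\cup\mathit{val}(x)$, as otherwise $x'$ is a copy of $x$.

**A: Contexts that avoid the values of the loop.** Let $\omega=T(|K|+r)!$ and $Y=x^{3\omega}$. Let $y=\pi x$ be copy number $\omega+1$ in $Y$, and obtain $X$ from $Y$ by replacing it with $y'=\pi x'$. Put $P=\mathit{val}(Y)\setminus K$. We claim that

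$$uXv\sim uYv\qquad\text{whenever } u \text{ and } v \text{ contain no value of }P.\tag{4}$$

Let $K'$ consist of $K$ and the values stored after $u$, and let $s_0$ be the $K'$-type reached by $u$. As $K'$ is disjoint from $P$, we have $Y=y^{3\omega}$ and $X=y^\omega;y';y^{2\omega-1}$ relative to $K'$. By the choice of $\omega$, the words $y^i$ and $y^{i+\omega}$ act alike on $K'$-types for $i\ge\omega$. Hence $y^{2\omega}$ fixes both

$$s=s_0\circ y^\omega\qquad\text{and}\qquad s'=s\circ(y';y^{2\omega-1}).$$

One merge in its first copy makes it lead from $s$ to $s'$. Since there is no fragile loop, $s\circ v$ and $s'\circ v$ have the same verdict. The values stored after $uY$ and after $uX$ lie in $K'\cup P$, and $v$ avoids $P$. So these are the verdicts of $uYv$ and $uXv$, which proves (4).

**B: Arbitrary suffixes.** Let $u$ have residual $p$, and let $N=(r+1)^2$. Take copies $(X_i,Y_i,P_i)$ of $(X,Y,P)$ for $i=1,\dots,N$, with the sets $P_i$ disjoint from each other and from $\mathit{val}(u)$. For a set $I$ of indices, obtain $W_I$ from $uY_1\cdots Y_N$ by replacing $Y_i$ with $X_i$ for all $i\in I$. Let $q_I$ be the residual of $W_I$. Every copy of $x$ fixes $p$, so $q_\emptyset=p$. Suppose, for a contradiction, that $q_{\{i\}}\ne p$ for all $i$.

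The support of $q_{\{i\}}$ meets at most $r$ of the sets $P_j$, and by (3) none with $j<i$. Repeatedly select the least remaining index $i$, and discard the other indices $j$ for which this support meets $P_j$. This yields a set $I$ of $r+1$ indices such that $\mathit{supp}(q_{\{i\}})\cap P_j=\emptyset$ for distinct $i,j\in I$. Since $q_I$ has at most $r$ memorable values, some $i\in I$ satisfies $\mathit{supp}(q_I)\cap P_i=\emptyset$.

Choose $v$ in exactly one of $q_{\{i\}}$ and $p$. Neither support meets $P_j$ for $j\in I\setminus\{i\}$, so after renaming we may assume that $v$ avoids these sets. Obtain $\tilde v$ from $v$ by renaming the values of $P_i$ to fresh ones. Then

$$W_{\{i\}}\,v\;\sim\;W_I\,v\;\sim\;W_I\,\tilde v\;\sim\;W_\emptyset\,\tilde v\;\sim\;W_\emptyset\,v .$$

The first and third steps apply (4), one block at a time. The second and fourth hold because the supports of $q_I$ and $p$ avoid $P_i$. This contradicts the choice of $v$.

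Hence $p\cdot X_iY_{i+1}\cdots Y_N=p$ for some $i$. We drop the first $\omega$ copies of $x$, which fix $p$, and rename the merged copy back to $x'$. We obtain:

**Proposition 2.** Let $K$ be finite, $\mathit{supp}(p)\subseteq K$, $p\cdot x=p$, $a\notin K$ and $b\in D$. Then there are $t\ge1$ and permutations $\pi_1,\dots,\pi_t$ fixing $K$ such that $p\cdot x[a\mapsto b]\,(\pi_1x)\cdots(\pi_tx)=p$. □

### 3.3 Bounding the interface of a word

Fix distinct values $z_1,\dots,z_{r+1}$, and let $Z_j=\{z_1,\dots,z_j\}$. These values will rest in the registers. A *$j$-word* is a word that avoids $Z_j$. Put

$$Q_j=\{q\in Q\mid Z_j\subseteq\mathit{supp}(q)\}.$$

For a $j$-word $x$, let $\varphi_j(x)$ be the partial map on $Q_j$ that sends $q$ to $q\cdot x$ whenever $q\cdot x\in Q_j$. By (3), a $j$-word cannot lead from outside $Q_j$ into $Q_j$. So $\varphi_j$ is a homomorphism onto a monoid $M_j$ of partial maps. We write $q\mu$ for the image of $q$ under $\mu\in M_j$.

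The permutations fixing $Z_j$ act on $M_j$ by conjugation, and $\varphi_j$ commutes with them. Supports in $M_j$ refer to this action and are subsets of $D\setminus Z_j$. We have $\mathit{supp}(\varphi_j(x))\subseteq\mathit{val}(x)$ and $\mathit{supp}(q\mu)\subseteq\mathit{supp}(q)\cup\mathit{supp}(\mu)$. If $a\notin\mathit{supp}(\mu)$, then $\mu$ is the image of a $j$-word without $a$, obtained by renaming $a$ to a fresh value.

Call $M_j$ *bounded* if the supports of its elements have bounded size. The monoid $M_{r+1}$ is bounded, because $Q_{r+1}$ is empty. Our goal is to descend to $M_0$. We first establish two properties of a bounded $M_j$.

**Smooth factorizations.** Only finitely many elements of $M_j$ are supported by a given finite set $V$. Indeed, such an element is determined by its values on representatives $q$ of the finitely many orbits of $Q_j$ under permutations fixing $V\cup Z_j$. Its value at $q$ is undefined or one of the finitely many residuals supported by $\mathit{supp}(q)\cup V$. Thus any finitely many elements lie in a finite submonoid, and a bounded $M_j$ has finitely many orbits.

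Two elements are *$\mathcal J$-equivalent* if each is a factor of the other. A factorization $x=x_1yx_2$ of a $j$-word is *smooth* if the images of $x_1$, $x_2$ and $x$ are $\mathcal J$-equivalent.

If $\pi\mu$ is a factor of $\mu$, then the two are $\mathcal J$-equivalent, as one sees by applying $\pi$ repeatedly and using its finite order. Consider a chain in which each element is a factor of its predecessor, but not $\mathcal J$-equivalent to it. Such a chain meets every orbit at most once. The *depth* of $x$, the maximal length of such a chain starting at $\varphi_j(x)$, is therefore bounded.

Now let $g$ map $j$-words to natural numbers, and suppose that for some constant $c_0\ge0$:

- (G1) $g(x)\le1$ if $x$ has at most one letter;
- (G2) $g(xy)\le g(x)+g(y)$;
- (G3) $g(x_1yx_2)\le g(x_1)+g(x_2)+c_0$ for smooth factorizations.

Let $G\ge0$ bound $g$ on all words of smaller depth than $x$. Let $x_1$ be the shortest prefix and $x_2$ the shortest suffix of $x$ whose images are $\mathcal J$-equivalent to $\varphi_j(x)$. Shorter prefixes and suffixes have smaller depth, so $g(x_1),g(x_2)\le G+1$. If $x_1$ and $x_2$ do not overlap, (G3) applies. If they overlap, $x$ is $x_1$ followed by a word of smaller depth. In both cases $g(x)\le2G+2+c_0$. Induction on depth gives:

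**Proposition 3.** If $M_j$ is bounded, then every function satisfying (G1)–(G3) is bounded. □

**Merges inside a smooth factorization.** We show next that the middle of a smooth factorization absorbs a merge. Suppose that supports in $M_j$ have size at most $B$. Let $\sigma$, $\tau$ and $\mu=\sigma\gamma\tau$ be $\mathcal J$-equivalent.

In a finite monoid $M$, the conditions $\mu\in\sigma M$ and $\sigma\in M\mu M$ imply $\sigma\in\mu M$, and symmetrically. Working in a finite submonoid, we get $\sigma=\mu\alpha$ and $\tau=\beta\mu$ for some $\alpha,\beta$. Put $\eta=\alpha\gamma\beta$ and $f=\mu\eta$. Then $\mu\eta\mu=\mu$, and therefore

$$ff=f,\qquad f\mu=\mu,\qquad f\sigma=\sigma,\qquad \tau\eta f\mu=\tau .$$

Let $E$ be the union of the supports of $\sigma,\tau,\mu$ and $\eta$.

Take any $j$-word $y$ with $\sigma\varphi_j(y)\tau=\mu$, any $q\in Q_j$ for which $q\sigma$ is defined, any $a\notin E\cup\mathit{supp}(q)$, and any $b\in D$. Choose $j$-words $y_1,y_2$ without $a$ whose images are $\sigma$ and $\tau\eta$. The word $x=y_1yy_2$ has image $f$. The residual $p=qf$ is defined because $f\sigma=\sigma$. It satisfies $p\cdot x=p$ and $p\cdot y_1=q\sigma$.

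Apply Proposition 2 with $K=E\cup\mathit{supp}(q)$. Writing $p'=(q\sigma)\cdot y[a\mapsto b]$, we obtain

$$p'\cdot y_2\,(\pi_1x)\cdots(\pi_tx)=p .$$

Each $\pi_i$ fixes $Z_j$ and $\mathit{supp}(f)$, so $\pi_ix$ is a $j$-word with image $f$. As $p\in Q_j$, it follows that $p'\in Q_j$ and $p'\tau\eta f=qf$. Finally, $q\mu$ is defined because $qf=q\mu\eta$ is. Applying $\mu$ to both sides gives $p'\tau=q\mu$. In summary:

**Proposition 4.** Let supports in $M_j$ have size at most $B$, and let $\sigma$, $\tau$ and $\mu\in\sigma M_j\tau$ be $\mathcal J$-equivalent. There is a set $E$ of at most $4B$ values, containing the supports of $\sigma,\tau,\mu$, with the following property. If $\sigma\varphi_j(y)\tau=\mu$, $q\sigma$ is defined, $a\notin E\cup\mathit{supp}(q)$ and $b\in D$, then $p'=(q\sigma)\cdot y[a\mapsto b]$ lies in $Q_j$, and $p'\tau$ and $q\mu$ are defined and equal. □

Note that $b$ may belong to $Z_j$. The descent relies on this.

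**The descent.** Assume that $M_{j+1}$ is bounded, and put $z=z_{j+1}$. For residuals, write $q\approx q'$ if they are equal or both lie outside $Q_j$. This relation is preserved by $j$-words.

Let $x$ be a $(j+1)$-word, let $a\notin Z_{j+1}$, and let $\theta$ swap $a$ and $z$. Call $a$ *inert* for $x$ if all $q\in Q_{j+1}$ with $a\notin\mathit{supp}(q)$ satisfy

$$(\theta q)\cdot x=\theta(q\cdot x)\ \text{ if }q\cdot x\in Q_{j+1},\qquad\quad(\theta q)\cdot x\approx q\cdot x\ \text{ otherwise.}$$

Informally, $x$ treats a stored $a$ like a value that does not occur in $x$. The first equation is equivalent to $q\cdot x[a\mapsto z]=q\cdot x$, and so by (3) it implies $a\notin\mathit{supp}(q\cdot x)$. We verify (G1)–(G3) for the number of values outside $Z_{j+1}$ that are not inert.

1. Let $a\notin\mathit{val}(x)$. Then $(\theta q)\cdot x=\theta(q\cdot x)$. If $q\cdot x\in Q_j\setminus Q_{j+1}$, its support contains neither $a$ nor $z$, so $\theta$ fixes it. If $q\cdot x\notin Q_j$, then also $\theta(q\cdot x)\notin Q_j$. Hence $a$ is inert.

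2. Let $a$ be inert for $x$ and for $y$. If $q\cdot x\notin Q_{j+1}$, then $q\cdot xy\notin Q_{j+1}$ and $(\theta q)\cdot xy\approx q\cdot xy$. Otherwise $(\theta q)\cdot x=\theta(q\cdot x)$ and $a\notin\mathit{supp}(q\cdot x)$, so inertness for $y$ applies to $q\cdot x$. Hence $a$ is inert for $xy$.

3. Let $x=x_1yx_2$ be smooth for $\varphi_{j+1}$, and take $E$ from Proposition 4. Let $a\notin E$ be inert for $x_1$ and $x_2$. If $q\cdot x_1\notin Q_{j+1}$, argue as in item 2. Otherwise $q\cdot x_1[a\mapsto z]=q\cdot x_1$. By Proposition 4 with $b=z$, the residual $p'=q\cdot(x_1y)[a\mapsto z]$ lies in $Q_{j+1}$, and $p'\cdot x_2=q\cdot x\in Q_{j+1}$. By (3), $a\notin\mathit{supp}(p')$. Inertness for $x_2$ now gives $q\cdot x[a\mapsto z]=p'\cdot x_2=q\cdot x$. Hence $a$ is inert for $x$.

By Proposition 3, the set $F\subseteq\mathit{val}(x)$ of values that are not inert has size bounded independently of $x$. It remains to extend $F$ to a support of $\varphi_j(x)$.

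Let $p\in Q_j$, let $a\in\mathit{supp}(p)\setminus(F\cup Z_j)$, and let $d\notin\mathit{supp}(p)\cup\mathit{val}(x)$. Let $\theta$ now swap $a$ and $d$. Put $\rho(q)=\theta q$ if $d\in\mathit{supp}(q)$, and $\rho(q)=q$ otherwise. The map $\rho$ preserves $\approx$, and

$$p\cdot x\;\approx\;\rho\big((\theta p)\cdot x\big).\tag{5}$$

For $d=z$, this is inertness applied to $q=\theta p$. The general case follows by swapping $d$ and $z$, which fixes $x$, $F$ and $Z_j$.

Call $p\in Q_j$ *generic* if $\mathit{supp}(p)\cap\mathit{val}(x)\subseteq F$. Let $O$ be the union of the sets $\mathit{supp}(p\cdot x)\cap\mathit{val}(x)$ over all generic $p$. If two generic residuals differ by a permutation fixing $F$, they also differ by one fixing $\mathit{val}(x)$, and so contribute the same set. Hence $|O|\le r\,T(|F|)$.

Let $\pi$ fix $Z_j\cup F\cup O$. We show $p\cdot x\approx p\cdot\pi x$ for all $p\in Q_j$, by induction on the number of values of $\mathit{supp}(p)\setminus F$ that occur in $x$ or in $\pi x$.

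- If there are none, some permutation $\pi'$ agrees with $\pi$ on $\mathit{val}(x)$ and fixes $\mathit{supp}(p)$. As $p$ is generic, $\mathit{supp}(p\cdot x)\subseteq\mathit{supp}(p)\cup O$. Therefore $p\cdot\pi x=\pi'(p\cdot x)=p\cdot x$.
- Otherwise, let $a$ be such a value and let $d$ be fresh for $p$, $x$ and $\pi x$. Formula (5) holds for $x$. By conjugation with $\pi$, it also holds for $\pi x$, with the same $F$. The induction hypothesis for $\theta p$ gives the claim.

Thus $F\cup O$ supports $\varphi_j(x)$. Every $j$-word is the image of a $(j+1)$-word under a permutation fixing $Z_j$, so $M_j$ is bounded. Descending from $j=r$ to $j=0$, we arrive at:

**Proposition 5.** If $\mathcal A$ has no fragile loop, then $M_0$ is bounded. □

### 3.4 Constructing certificates

Write $\varphi=\varphi_0$. Its values are total maps on $Q$, and $\varphi(w)=\varphi(w')$ implies $w\sim w'$. Let $g(x)$ be the least size of a set $C$ such that $\varphi(h(x))=\varphi(x)$ for every map $h:D\to D$ fixing $C$. Conditions (G1) and (G2) are clear.

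For (G3), let $x=x_1yx_2$ be smooth, let $\sigma,\tau,\mu$ be the images of $x_1,x_2,x$, and take $E$ from Proposition 4. Suppose that $\sigma\varphi(y')\tau=\mu$ for some word $y'$, and let $a\notin E$ and $b\ne a$. By Proposition 4, the element

$$\mu'=\sigma\,\varphi(y'[a\mapsto b])\,\tau$$

agrees with $\mu$ on all $q$ with $a\notin\mathit{supp}(q)$. Neither $\mu$ nor $\mu'$ has $a$ in its support. Swapping $a$ with a fresh value therefore shows that they agree on every $q$.

If $h$ fixes $E$, then $h(y)$ arises from $y$ by a sequence of such merges: first move each value outside $E$ to a fresh value, and then move each of these to its target. So $\sigma\varphi(h(y))\tau=\mu$. If $h$ also fixes the sets chosen for $x_1$ and $x_2$, then $\varphi(h(x))=\mu$. This proves (G3), and $g$ is bounded by Propositions 3 and 5.

Finally, let $C$ witness $g(w)$, and let $h$ be injective on $C$. For a suitable permutation $\pi$, the map $\pi\circ h$ fixes $C$. Hence $h(w)\sim\pi(h(w))\sim w$, and $C$ is a certificate. We have proved:

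**Proposition 6.** If $\mathcal A$ has no fragile loop, then $\mathcal L$ is robust. □

### 3.5 Lower bounds and complexity

We now assume that $\mathcal A$ has a fragile loop, and use the words $w_N$ from (2). Put $\lambda=|u|+|x|+|v|$, so that $|w_N|\le\lambda N$ for $N\ge1$.

**Hash error.** The events $h(a_i)=h(b_i)$ are pairwise independent. By (1), Proposition 1 and inclusion–exclusion,

$$\mathit{err}_k(w_N)\;\ge\;\frac Nk\Big(1-\frac{r\lambda N}{k}\Big)-\frac{N^2}{2k^2}.$$

Take $N=\lfloor\min(m,k)/(4r\lambda)\rfloor$. If $N\ge1$, the right side is at least $N/2k$. If $N=0$, then $\min(m,k)<4r\lambda$, and we use the bound $1/(k+1)$ of Proposition 1. In both cases $e(m,k)=\Omega(\min(1,m/k))$ for $m\ge m_0$.

**Memory.** Consider a randomized monitor for length $m$ with $S$ states and $c$ passes, and let $N=\lfloor m/\lambda\rfloor$. Let $U$ be a large finite set of values outside $w_N$, and write $\|A\|=|A|/|U|$ for $A\subseteq U$. Redraw the values $a_i$ and $b_i$ of $w_N$ independently and uniformly from $U$. If the $b_i$ coincide, draw their common value once. Call this experiment $0$. In experiment $i\ge1$, we additionally set $a_i:=b_i$.

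For large $U$, the drawn values are distinct with probability at least $19/20$. By (2), the acceptance probabilities in experiment $0$ and in a uniformly chosen experiment $i\ge1$ then differ by at least $1/4$. By averaging, we can fix a deterministic monitor with this property.

Let $\Gamma$ be the sequence of all its states, and let $\bar b=(b_1,\dots,b_N)$. Let $\mathbb P_i$ be the distribution of $(\bar b,\Gamma)$ in experiment $i$, with expectation $\mathbb E_i$. Let $\Gamma_i$ consist of the states immediately before, within and immediately after the $i$th copy of $x$, over all passes. It takes at most $\Lambda=S^{c(|x|+1)}$ values.

Given $\bar b$ and $\Gamma$, let $A_i\subseteq U$ be the set of choices of $a_i$ for which the $i$th copy is consistent with $\Gamma_i$. The input produces $\Gamma$ exactly when $a_i\in A_i$ for all $i$ and a further condition holds that depends only on $\bar b$ and $\Gamma$. Define

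$$R_i=\frac1{\|A_i\|}\ \text{ if }b_i\in A_i,\qquad R_i=0\ \text{ otherwise.}$$

The product form gives $\mathbb P_i=R_i\,\mathbb P_0$. Likewise, for $i\ne j$, the measure $R_iR_j\,\mathbb P_0$ is the distribution obtained by setting both $a_i:=b_i$ and $a_j:=b_j$. Hence $\mathbb E_0R_i=\mathbb E_0R_iR_j=1$.

For a possible value $\delta$ of $\Gamma_i$, let $U_\delta$ be the set of all $d\in U$ such that the $i$th copy with $a_i=b_i=d$ is consistent with $\delta$. If $b_i\in A_i$, then $b_i\in U_{\Gamma_i}$. In that case also $U_{\Gamma_i}\subseteq A_i$, because consistency is checked letter by letter and no letter carries both $a_i$ and $b_i$. Since $b_i$ is uniform in experiment $i$,

$$\mathbb E_0R_i^2=\mathbb E_iR_i\le\sum_{\delta:\,U_\delta\ne\emptyset}\frac{\Pr[b_i\in U_\delta]}{\|U_\delta\|}\le\Lambda .$$

So $\frac1N\sum_iR_i$ has mean $1$ and variance at most $\Lambda/N$ under $\mathbb P_0$. By Cauchy–Schwarz, the total variation distance between $\mathbb P_0$ and $\frac1N\sum_{i\ge1}\mathbb P_i$ is at most $\frac12\sqrt{\Lambda/N}$. It is also at least $1/4$. Hence $\Lambda\ge N/4$, that is, $c\log S=\Omega(\log m)$.

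Conversely, one can hash into $k$ values and run $\mathcal A$ on the result. This is a one-pass monitor with at most $n(k+1)^r$ states. By Proposition 1, $k=3rm$ always suffices, and a constant $k$ suffices if $\mathcal L$ is robust. Together with Proposition 6, this yields the classification.

**Theorem 1.** For the language $\mathcal L$ of a DRA $\mathcal A$, the following are equivalent, where monitors read one data value at a time and random bits are free.

1. $\mathcal A$ has no fragile loop.
2. $\mathcal L$ is robust.
3. $e(m,k)=O(1/k)$, uniformly in $m$.
4. $\mathcal L$ has randomized one-pass monitors with memory $O(1)$.
5. $\mathcal L$ has randomized monitors for which the product of passes and memory is $o(\log m)$.

If these conditions hold, then $e(m,k)$ is $0$ or $\Theta(1/k)$. Otherwise $e(m,k)=\Theta(\min(1,m/k))$, and the optimal memory is $\Theta(\log m)$ for every constant number of passes. The bounds hold for all $k\ge1$ and all sufficiently large $m$, with constants depending only on $\mathcal L$ and the number of passes. □

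**Deciding robustness.** In a fragile loop, we may shrink $K$ to those of its values that are stored in $s$ or $s'$. A copy that is admissible for computing $s\circ x$ or $s'\circ x$ stays admissible, and types only become coarser. So we may assume $|K|\le2r$.

A nondeterministic algorithm guesses $K$, $a$, $b$ and configurations in $s$ and $s'$, and checks that the configurations are reachable. It then guesses $x$ letter by letter, maintains the three runs of Definition 4, and compares the resulting types. Finally, it guesses $v$ in the same way. Here $a$, $b$, $x$ and $v$ must avoid the values outside $K$ that are stored in the two starting configurations. At any time only $O(r)$ values are held, and all other values are interchangeable. A pool of $O(r)$ values therefore suffices, and Savitch's theorem gives membership in PSPACE.

For hardness, take a deterministic Turing machine with a polynomially bounded binary tape, together with an input. A DRA reads two values and rejects forever if they are equal. Otherwise it uses them as tape symbols. It keeps one register per cell, holds the control state and head position in its location, and simulates one step per letter. If the machine accepts, the DRA stores the next value $b$ and moves to an accepting sink when $b$ reappears.

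If the machine does not accept, the language is empty and hence robust. If it accepts, a single letter with a fresh value $a$, read while waiting for $b$, gives a fragile loop. Therefore:

**Theorem 2.** Deciding whether the language of a given DRA is robust is PSPACE-complete. □

## 4 Example application

We apply the classification to the XMPP fragment of [11]. The action **reg** stores a name and a password. The action **in** logs the user in if both match. A logged-in user may change the password with **pw**, log out with **out**, or delete the account. We let all other inputs leave the configuration unchanged, and accept while the user is logged in.

Take $K=\{\texttt{Bob},\texttt{secret}\}$, the loop $x=\mathbf{in}(\texttt{Bob},a)$, the value $b=\texttt{secret}$ and the empty suffix. After $\mathbf{reg}(\texttt{Bob},\texttt{secret})$, this is a fragile loop from the logged-out type to the logged-in type. After $N$ different wrong passwords, the hash error is $1-(1-1/k)^N$. With the six values used in [11], it exceeds $1/3$ already for $N=3$.

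Suppose instead that the system moves to a rejecting sink at the third failed login overall. Successful logins are preserved by every map on data, and each failed login is certified by two values. Certificates then have size at most six, and $e(m,k)\le3/k$. Nine hash values suffice for traces of any length.

The common policy of locking after three *consecutive* failures behaves differently. Consider

$$x=\mathbf{in}(\texttt{Bob},a)\;\mathbf{pw}(d)\;\mathbf{in}(\texttt{Bob},\texttt{secret})\;\mathbf{out}()$$

with distinct $a,d\notin K$. This is a loop at the logged-out type with no recorded failures. If $a$ is merged with $\texttt{secret}$, the password changes to $d$, and two further copies of $x$ lock the system. So $x;x;x$ is a fragile loop, with $v=\mathbf{in}(\texttt{Bob},\texttt{secret})$. Table 1 collects the three cases.

**Table 1.** Three login policies

| Policy | Hash error | Randomized memory |
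|---|---|---|
| No lock | $\Theta(\min(1,m/k))$ | $\Theta(\log m)$ |
| Lock after three failures overall | $\Theta(1/k)$ | $O(1)$ |
| Lock after three consecutive failures | $\Theta(\min(1,m/k))$ | $\Theta(\log m)$ |

## 5 Conclusions

For a determinate register automaton with equality tests, the number of disequalities on which a verdict rests is either bounded or, in the worst case, linear in the length of the word. This distinction determines the order of both the hash error and the memory of randomized monitors, and deciding it is PSPACE-complete.

Two of our assumptions cannot be dropped. The nondeterministic language "some value occurs twice" has hash error $\Theta(\min(1,m^2/k))$, outside the three cases above. The language "some action has two equal parameters" is fragile, yet a monitor that sees both parameters at once decides it with one bit.

Our proof gives only a very large bound on the size of certificates in terms of $n$ and $r$. Finding the right bound remains open, as does a classification for nondeterministic register automata.
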